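# A Short Proof of the Regret Bounds for Online Submodular Minimization with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) showed that online submodular minimization with $n$ elements, $T$ rounds, losses in $[-M,M]$ and switching weight $\lambda$ has minimax regret $\Theta(M\min\{T,\sqrt{(1+\lambda/M)nT}\})$ under full information. Under bandit feedback they obtained $O(M\min\{T,n(1+\lambda/M)^{1/3}T^{2/3}\})$, which is tight up to logarithms for $\lambda\ge M$. We give a short, self-contained proof of this result, including both lower bounds and both high-probability bounds. All upper bounds follow from one telescoping identity, and the bandit ones need neither restarts nor importance weights. The bandit lower bound follows from one integration by parts. Our full-information high-probability algorithm also does not need to know the failure probability.

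## 1 Introduction

In online submodular minimization (Hazan & Kale, 2012), a learner picks a set $S_t\subseteq[n]$ in each of $T$ rounds and pays $f_t(S_t)$. Each $f_t:2^{[n]}\to[-M,M]$ is submodular, meaning that the increment $f_t(A\cup\{i\})-f_t(A)$ does not increase as $A\not\ni i$ grows. The learner then sees all of $f_t$ (full information) or only the number $f_t(S_t)$ (bandit feedback).

Anonymous (2026) added a price $\lambda\ge0$ for each element that enters or leaves the set, and studied

$$\mathcal R_T(\lambda):=\sum_{t=1}^Tf_t(S_t)-\min_{S\subseteq[n]}\sum_{t=1}^Tf_t(S)+\lambda\sum_{t=2}^T|S_t\,\Delta\,S_{t-1}|.$$

Their main result has three parts for each feedback model: an upper bound in expectation, an upper bound with high probability, and a lower bound. We reprove all six parts.

### 1.1 Our Contributions

**Results.** Table 1 lists the bounds. Each holds for all $n,T\ge1$ and $\lambda\ge0$ and implies the corresponding original bound. The first also has the original constant. The upper bounds are attained by simpler algorithms than the original ones, which we do not analyze. As there, an update takes one sort and $n+1$ function values.

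Table 1: Bounds on $\mathcal R_T(\lambda)/M$, where $\bar\lambda:=\lambda/M$ and $H:=2+\lceil\log_2T\rceil$. The last two columns give theorem numbers.

| Feedback | Result | Bound | Here | Original |
|---|---|---|---|---|
| Full | Upper, expected | $\min\{2T,\sqrt{2(1+\bar\lambda)nT}\}$ | 3 | 2 |
| Full | Upper, probability $1-\delta$ | $36\min\{T,\sqrt{(2+\bar\lambda)nT\lceil\log_2(1/\delta)\rceil}\}$ | 6 | 6 |
| Full | Lower, expected | $\frac16\min\{T,\sqrt{(1+\bar\lambda)nT}\}$ | 8 | 9 |
| Bandit | Upper, expected | $10\min\{T,n(1+\bar\lambda)^{1/3}T^{2/3}\}$ | 5 | 3 |
| Bandit | Upper, probability $1-\delta$ | $22\min\{T,n(1+\bar\lambda)^{1/3}T^{2/3}\log^{1/3}(3/\delta)\}$ | 7 | 8 |
| Bandit | Lower, expected | $\frac1{144H}\min\{T,\max\{n\sqrt T,n\bar\lambda^{1/3}T^{2/3}\}\}$ | 9 | 10 |

The algorithm of Theorem 6 does not depend on $\delta$. For full information, this answers a question in the conclusion of Anonymous (2026).

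**Techniques.** Three changes shorten the proof.

First, we threshold the running sum of the subgradients and never project. Regret then telescopes, up to the amount by which the sum overshoots the threshold at each crossing. This one identity replaces both the projected-subgradient analysis and the separate excursion argument for the pathwise bound.

Second, our bandit learner explores exactly once in every long block and draws a new threshold for each block. Its switching cost is then bounded deterministically, and its regret is at most a constant plus a martingale with bounded increments. One use of Azuma's inequality replaces the restart wrapper, the virtual movement monitor, and the inequalities of Bernstein and Freedman.

Third, we build the hard bandit instance from bounded, smooth noise. Integration by parts bounds the correlation between the learner's action and the hidden signal, which is exactly the quantity that appears in the regret. This replaces the relative-entropy calculation, Pinsker's inequality, the average over sign flips, and the transfer to a conditioned Gaussian law. It also gives the $n\sqrt T$ term, which was originally imported from Dani et al. (2007).

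## 2 Related Work

**Online submodular minimization.** Hazan & Kale (2012) combined the greedy vectors of Edmonds (1970) with threshold rounding, and Jegelka & Bilmes (2011) bounded the $\ell_1$ norm of these vectors. We keep three ideas of Anonymous (2026): sharing a threshold across rounds, sweeping a chain from a random cyclic offset, and hiding one signal per coordinate under a common random walk. Our proof of Theorem 8 merges their block construction with the random-sign construction of Hazan & Kale.

**Perturbed leaders.** Our basic rule is Follow the Perturbed Leader (Kalai & Vempala, 2005) on linearized losses, with perturbation $-\tau|S|$. Its mean action is that of dual averaging (Nesterov, 2009), and the inequalities of Lemma 2 are versions of the standard bounds for these two methods. We derive them from a discrete form of Tanaka's formula. Harvey et al. (2020) use related tools for two experts.

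**Online learning with switching costs.** Restarting when a switching budget runs out is due to Altschuler & Talwar (2018). They also observed that the regret of a perturbed leader is controlled pathwise by its switches. Their budget depends on $\delta$, whereas ours shrinks with each restart. Blocking is a standard device (Arora et al., 2012), as is exploring at random positions in a block (Awerbuch & Kleinberg, 2008). The multi-scale walk, and the count of how often it exposes a switch, are due to Dekel et al. (2014). Gan (2026) found the exact logarithmic factor for multi-armed bandits. The two-armed case shows that some logarithmic loss in Theorem 9 is unavoidable.

**Lower bounds by integration by parts.** Lemma 10 adapts the proof of the van Trees inequality (Gill & Levit, 1995), an inequality that Gaillard et al. (2019) applied to regret. The cosine-squared density is the classical minimizer of Fisher information on an interval. Zierahn et al. (2026) use it for bounded mean shifts in a lower bound for best-arm identification.

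## 3 Problem Setting and Preliminaries

The losses are fixed before play, and the learner knows $n,T,M,\lambda$. Dividing the losses and $\lambda$ by $M$ divides the regret by $M$, so **outside theorem statements we take $M=1$**. Always playing $\emptyset$ then has regret at most $2T$. Proofs not given in the text are in Appendix A.

For $g\in\mathbb R^n$, write $g(S):=\sum_{i\in S}g_i=\langle g,\chi_S\rangle$. A loss of the form $c+g(S)$ is *modular*. For $y\in\mathbb R^n$ and $\tau\in\mathbb R$, let

$$S_\tau(y):=\{i:y_i<\tau\}.$$

Order the elements so that $y_{i_1}\le\dots\le y_{i_n}$, breaking ties by index. The sets $B_k:=\{i_1,\dots,i_k\}$ for $0\le k\le n$ form the *chain* of $y$, and every $S_\tau(y)$ is one of them. The *greedy vector* $g=g(f,y)$ has entries $g_{i_k}:=f(B_k)-f(B_{k-1})$.

**Lemma 1.** *Let $f:2^{[n]}\to[-1,1]$ be submodular and $g=g(f,y)$. Then $\|g\|_\infty\le2$, $\|g\|_1\le4$, and, for all $\tau$ and $S$,*

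$$f(S_\tau(y))-f(S)\le g(S_\tau(y))-g(S).$$

**Lemma 2 (Crossing lemma).** *Fix $g_1,\dots,g_m\in\mathbb R^n$, $S\subseteq[n]$ and $r>0$. Put*

$$y_t:=\sum_{s<t}g_s,\qquad D_t:=S_\tau(y_t)\,\Delta\,S_\tau(y_{t+1}),\qquad G(\tau):=\sum_{t=1}^m\big(g_t(S_\tau(y_t))-g_t(S)\big).$$

*(a) For every $\tau\in[-r,r]$, we have $G(\tau)\le nr+\sum_t\|g_t\|_\infty|D_t|$.*

*(b) If $\tau$ is uniform on $[-r,r]$, then*

$$\mathbb E\,G(\tau)\le\frac{nr}4+\sum_t\frac{\|g_t\|_2^2}{4r},\qquad \mathbb E|D_t|\le\frac{\|g_t\|_1}{2r}.$$

The only result we cite without proof is Azuma's inequality (Azuma, 1967): martingale differences $Z_1,\dots,Z_K$ with $|Z_b|\le c$ satisfy $\mathbb P(\sum_bZ_b\ge s)\le\exp(-s^2/(2Kc^2))$ for $s>0$.

## 4 Algorithms and Expected-Regret Guarantees

### 4.1 Full-information feedback

The *threshold rule with radius $r$* draws $\tau$ uniformly from $[-r,r]$ once and sets $y_1=0$. In round $t$ it plays $S_t=S_\tau(y_t)$ and updates

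$$y_{t+1}=y_t+g_t,\qquad g_t:=g(f_t,y_t).$$

The vectors $y_t$ and $g_t$ do not depend on $\tau$.

**Theorem 3.** *There is a full-information algorithm with*

$$\mathbb E[\mathcal R_T(\lambda)]\le\min\big\{2MT,\sqrt{2M(M+\lambda)nT}\big\}.$$

*Proof.* We have $\|g_t\|_2^2\le\|g_t\|_\infty\|g_t\|_1\le8$, so Lemmas 1 and 2(b) give

$$\mathbb E[\mathcal R_T(\lambda)]\le\frac{nr}4+\frac{2(1+\lambda)T}r.$$

For $r=\sqrt{8(1+\lambda)T/n}$ this equals $\sqrt{2(1+\lambda)nT}$. If it exceeds $2T$, play $\emptyset$ instead. ∎

### 4.2 Bandit feedback

The algorithm has one parameter $\ell\ge1$. Put

$$Q:=n\big((1+\lambda)\ell\big)^{1/3}T^{2/3},\qquad L_0:=\big((1+\lambda)^2T/\ell\big)^{1/3},\qquad L:=\lceil L_0\rceil,\qquad K:=\lceil T/L\rceil.$$

If $Q\ge T$, always play $\emptyset$. Otherwise $T>n^3(1+\lambda)\ell$, so $n<L_0<T$ and

$$n+1\le L\le\min\{T,2L_0\}.\tag{1}$$

Divide time into $K$ blocks of length $L$. We pad the last block with zero losses, which cannot decrease the regret. Set $r=2\sqrt K$ and $y_1=0$. In block $b$, with positions numbered $0,\dots,L-1$:

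1. Independently draw $\tau_b$ uniformly from $[-r,r]$ and $U_b$ uniformly from $\{0,\dots,L-1\}$.
2. For $k=0,\dots,n$, play the set $B_k$ of the chain of $y_b$ at position $(U_b+k)\bmod L$, and call the observed loss $Y_k$. At all other positions play $A_b:=S_{\tau_b}(y_b)$.
3. Set $\hat g_{b,i_k}:=Y_k-Y_{k-1}$ for $k\in[n]$, and $y_{b+1}:=y_b+\hat g_b$.

**Proposition 4.** *If $Q<T$, there are martingale differences $Z_1,\dots,Z_K$ with $|Z_b|\le8Q/\sqrt{K\ell}$ such that*

$$\mathcal R_T(\lambda)\le10Q+\sum_{b=1}^KZ_b.$$

Setting $\ell=1$ and taking expectations proves the next theorem.

**Theorem 5.** *There is a bandit algorithm with*

$$\mathbb E[\mathcal R_T(\lambda)]\le10M\min\big\{T,\;n(1+\lambda/M)^{1/3}T^{2/3}\big\}.$$

## 5 High-Probability Regret Guarantees

### 5.1 Full-information feedback

By Lemma 2(a), a threshold can be costly only if it is crossed often. The learner sees the crossings, so it can abandon such a threshold. Put

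$$\kappa:=2+\lambda,\qquad J:=\Big\lfloor\frac T{\kappa n}\Big\rfloor,\qquad r_e:=8\sqrt{\frac{\kappa T}{ne}}.$$

In epoch $e=1,\dots,J$, run a fresh copy of the threshold rule with radius $r_e$. End the epoch after the first round in which its crossing count $\sum_t|D_t|$ exceeds $nr_e/\kappa$. If all $J$ epochs end, play $\emptyset$ for the remaining rounds.

**Theorem 6.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, this algorithm satisfies*

$$\mathcal R_T(\lambda)\le36M\min\Big\{T,\sqrt{(2+\lambda/M)\,nT\,\lceil\log_2(1/\delta)\rceil}\Big\}.$$

The proof in Appendix A.4 shows that epoch $e$ always costs $O(\sqrt{\kappa nT/e})$, and that $k\le J$ epochs suffice except with probability $2^{-k}$.

### 5.2 Bandit feedback

The algorithm of Section 4.2 needs no modification.

**Theorem 7.** *For every $\delta\in(0,1)$, the bandit algorithm with $\ell=\log(3/\delta)$ satisfies, with probability at least $1-\delta$,*

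$$\mathcal R_T(\lambda)\le22M\min\big\{T,\;n(1+\lambda/M)^{1/3}T^{2/3}\log^{1/3}(3/\delta)\big\}.$$

*Proof.* If $Q\ge T$, the regret is at most $2T$. Otherwise Proposition 4 and Azuma's inequality give $\mathbb P(\mathcal R_T(\lambda)>22Q)\le\exp(-144\ell/128)\le\delta$. ∎

## 6 Lower Bounds

**Theorem 8.** *Every randomized full-information algorithm has, on some fixed sequence of modular losses in $[-M,M]$,*

$$\mathbb E[\mathcal R_T(\lambda)]\ge\frac M6\min\big\{T,\sqrt{(1+\lambda/M)nT}\big\}.$$

The adversary gives one coordinate a random sign and holds it for a block just short enough that reacting does not pay.

**Theorem 9.** *Let $H=2+\lceil\log_2T\rceil$. Every randomized bandit algorithm has, on some fixed sequence of modular losses in $[-M,M]$,*

$$\mathbb E[\mathcal R_T(\lambda)]\ge\frac M{144H}\min\Big\{T,\max\big\{n\sqrt T,\;n(\lambda/M)^{1/3}T^{2/3}\big\}\Big\}.$$

Here the loss is proportional to $w_t+\varepsilon u(S)$, where $w$ is a bounded multi-scale walk and $u$ is uniform on $[-1,1]^n$. To do well in coordinate $i$, the learner must correlate its action with $u_i$. If it switches that coordinate $C_i$ times, the correlation is $O(\varepsilon\sqrt{\min\{T,1+H\,\mathbb EC_i\}})$. Both theorems are proved in Appendix A.5.

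## 7 Conclusion

The regret bounds for online submodular minimization with switching costs rest mainly on a telescoping identity and an integration by parts. Restarts are needed only in our full-information high-probability algorithm, where a shrinking budget removes the dependence on $\delta$. We do not settle the bandit dimension dependence for $\lambda<M$, or whether a single algorithm attains Theorem 7 for all $\delta$.

## A Deferred Proofs

### A.1 Proof of Lemma 1

If $i_k\in S$, submodularity gives $g_{i_k}\le f(S\cap B_k)-f(S\cap B_{k-1})$. Summing gives $g(S)\le f(S)-f(\emptyset)$, with equality when $S$ is in the chain. This proves the displayed inequality. The bound on $\|g\|_\infty$ is immediate. Finally, with $P:=\{i:g_i>0\}$,

$$\|g\|_1=2g(P)-g([n])\le2f(P)-f(\emptyset)-f([n])\le4.\qquad∎$$

### A.2 Proof of the crossing lemma

For real $a,b,\tau$, checking the four cases gives

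$$(b-a)\mathbf 1\{a<\tau\}=\min\{b,\tau\}-\min\{a,\tau\}+|b-\tau|\,\mathbf 1\{\text{exactly one of }a,b\text{ is}<\tau\}.$$

Take $a=y_{t,i}$ and $b=y_{t+1,i}$, and sum over $t$ and $i$. The minima telescope to $\sum_i(\min\{y_{m+1,i},\tau\}-\min\{0,\tau\})$. Bound $\min\{y_{m+1,i},\tau\}$ by $y_{m+1,i}$ for $i\in S$ and by $\tau$ for $i\notin S$. Since $y_{m+1}(S)=\sum_tg_t(S)$, we obtain

$$G(\tau)\le|S|\,\tau^-+(n-|S|)\,\tau^++\sum_t\sum_{i\in D_t}|y_{t+1,i}-\tau|,$$

where $\tau^\pm:=\max\{\pm\tau,0\}$.

We have $i\in D_t$ only if $\tau$ lies between $y_{t,i}$ and $y_{t+1,i}$, in an interval of length $|g_{t,i}|$. On this interval, $|y_{t+1,i}-\tau|$ is at most $|g_{t,i}|$ and has integral $g_{t,i}^2/2$. Part (a) follows at once. Part (b) follows because $\tau$ has density at most $1/(2r)$ and $\mathbb E\tau^\pm=r/4$. ∎

### A.3 Proof of Proposition 4

Let $S$ be a best fixed set. Let $F_b$ be the average loss function in block $b$, which is submodular, and put $g_b:=g(F_b,y_b)$.

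In each block, exploration adds at most $2(n+1)\le4n$ to the loss of playing $A_b$ throughout. The steps $B_{k-1}\to B_k$ move at most $n$ elements in total. The action can change at only three other times: on entering the block, on entering $B_0$, and on leaving $B_n$. The movement is thus at most $4n$ per block. By Lemma 1,

$$\mathcal R_T(\lambda)\le4(1+\lambda)nK+L\sum_b\langle g_b,\chi_{A_b}-\chi_S\rangle.\tag{2}$$

Let $x_b\in[0,1]^n$ be the average of $\chi_{S_\tau(y_b)}$ over $\tau\in[-r,r]$, and define

$$Z_b:=L\big(\langle g_b,\chi_{A_b}-\chi_S\rangle-\langle\hat g_b,x_b-\chi_S\rangle\big).$$

Given the earlier blocks, $\chi_{A_b}$ has mean $x_b$. Also $\hat g_b$ has mean $g_b$, because each $B_k$ is played at a uniformly random position. So the $Z_b$ are martingale differences. The entries of $g_b$ and $\hat g_b$ lie in $[-2,2]$, so $|Z_b|\le4nL$.

Lemma 2(b) holds for every sequence of vectors, and in particular for the realized sequence $(\hat g_b)$. It gives

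$$\sum_b\langle\hat g_b,x_b-\chi_S\rangle\le\frac{nr}4+\frac{nK}r=n\sqrt K.$$

With (2), this yields $\mathcal R_T(\lambda)\le4(1+\lambda)nK+nL\sqrt K+\sum_bZ_b$. By (1), we have $K\le2T/L$ and $L_0\le L\le2L_0$. Hence

$$4(1+\lambda)nK\le\frac{8(1+\lambda)nT}{L_0}=8Q,\qquad nL\sqrt K\le2n\sqrt{TL_0}=\frac{2Q}{\sqrt\ell}.$$

These inequalities give the regret bound and the bound on $|Z_b|$. ∎

### A.4 Proof of Theorem 6

Let $k:=\lceil\log_2(1/\delta)\rceil$.

**The cost of an epoch.** Charge to each round its loss relative to a best fixed set for the whole horizon, and the cost of the switch that follows it. In epoch $e$, the rounds before the last have at most $nr_e/\kappa$ crossings in total, and these are exactly the learner's moves. The last round adds at most $n$ crossings and at most $n$ moves. By Lemmas 1 and 2(a), the epoch costs at most

$$nr_e+(2+\lambda)\Big(\frac{nr_e}\kappa+n\Big)=2nr_e+\kappa n\le17\sqrt{\frac{\kappa nT}e},$$

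where we used $\kappa n\le T/e$ for $e\le J$.

So for $j\le J$, the first $j$ epochs cost at most $34\sqrt{\kappa nTj}$. In particular, $\mathcal R_T(\lambda)\le34T+2T$ always. This proves the theorem if $k>J$, since then $\kappa nk>T$. For $k\le J$, it remains to show that the first $k$ epochs cover the horizon with probability at least $1-2^{-k}$.

**The number of epochs.** Call an epoch *short* if it is started and exceeds its budget within $2T/k$ rounds. Condition on the history before epoch $e\le k$, and imagine running that epoch to the horizon with no budget. Its vectors $g_t$ are then fixed, whatever its threshold. By Lemmas 1 and 2(b), the expected number of crossings within $2T/k$ rounds is at most $4T/(kr_e)$. Markov's inequality gives

$$\mathbb P(e\text{ is short}\mid\text{history})\le\frac{4T/(kr_e)}{nr_e/\kappa}=\frac e{16k}\le\frac1{16}.$$

If the first $k$ epochs do not cover the horizon, at least $\lceil k/2\rceil$ of them are short. By successive conditioning, any given $\lceil k/2\rceil$ of them are all short with probability at most $16^{-k/2}$. There are at most $2^k$ such choices, so the failure probability is at most $2^{-k}\le\delta$. ∎

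### A.5 Lower bound analysis

For each theorem we give a distribution on loss sequences and bound the expected regret of an arbitrary deterministic learner. Averaging over the learner's random seed extends the bound to randomized learners. For each such learner, some fixed sequence then attains it.

*Proof of Theorem 8.* Put

$$L:=\min\{T,1+\lfloor\lambda/2\rfloor\},\qquad K:=\lfloor T/L\rfloor,\qquad m:=\min\{n,K\},\qquad q:=\lfloor K/m\rfloor.$$

Take $mq$ disjoint blocks of $L$ consecutive rounds, and assign $q$ of them to each coordinate $i\le m$. Throughout a block assigned to $i$, use the loss $\sigma\,(2\cdot\mathbf 1\{i\in S\}-1)$, where $\sigma$ is a uniform sign drawn independently for that block. All other losses are zero.

The learner's loss in the first round of a block has mean zero. If it leaves coordinate $i$ unchanged during the block, its total loss there is $L$ times this first loss. Otherwise it saves at most $2(L-1)\le\lambda$ and pays at least $\lambda$ for switching. Its expected total cost is therefore nonnegative.

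The best fixed set has loss $-L\sum_{i\le m}|V_i|$, where $V_i$ is a sum of $q$ independent signs. Since $\mathbb EV_i^2=q$ and $\mathbb EV_i^4\le3q^2$, Hölder's inequality gives $\mathbb E|V_i|\ge(\mathbb EV_i^2)^{3/2}/(\mathbb EV_i^4)^{1/2}\ge\sqrt{q/3}$. As $q\ge K/(2m)$,

$$\mathbb E[\mathcal R_T(\lambda)]\ge L\sqrt{mK/6}=\min\{LK,L\sqrt{nK}\}/\sqrt6.$$

If $L=T$, this equals $T/\sqrt6$. Otherwise $L\ge(1+\lambda)/3$, and the theorem follows from $LK\ge T/2$. ∎

For the bandit bound, number the rounds $0,\dots,T-1$. Let $u$ be uniform on $[-1,1]^n$. Independently of $u$, let $v_0,\dots,v_{T-1}$ be i.i.d. with the continuously differentiable density

$$\varphi(s):=\cos^2(\pi s/2)\,\mathbf 1\{|s|\le1\}.$$

**Lemma 10.** *Let $\varepsilon>0$ and $z_t=v_t+\varepsilon\langle u,d_t\rangle$, where $d_t\in\{-1,0,1\}^n$ is a measurable function of $z_0,\dots,z_{t-1}$. Put $N_i:=\sum_td_{t,i}^2$. Then every measurable $h:\mathbb R^T\to[0,1]$ satisfies*

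$$\big|\mathbb E[u_ih(z)]\big|\le\frac{\pi\varepsilon}2\sqrt{\mathbb EN_i}.$$

*Proof.* Let $\psi(s):=\pi\tan(\pi s/2)$ for $|s|<1$ and $\psi(s):=0$ otherwise. Then $\varphi'=-\psi\varphi$ everywhere, $\mathbb E\psi(v_t)=0$, and

$$\mathbb E\psi(v_t)^2=\pi^2\int_{-1}^1\sin^2(\pi s/2)\,ds=\pi^2.$$

Given $u$, the vector $z$ has density $p=\prod_t\varphi(z_t-\varepsilon\langle u,d_t\rangle)$. Fixing $z$ fixes every $d_t$, so

$$\frac{\partial p}{\partial u_i}=\varepsilon\Lambda p,\qquad\Lambda:=\sum_td_{t,i}\,\psi\big(z_t-\varepsilon\langle u,d_t\rangle\big)=\sum_td_{t,i}\,\psi(v_t).$$

Integration by parts gives

$$\int_{-1}^1u_i\,p\,du_i=\int_{-1}^1\frac{1-u_i^2}2\,\frac{\partial p}{\partial u_i}\,du_i.$$

Multiply by $h(z)$ and integrate over $z$ and the other coordinates of $u$. Both integrands are bounded and have bounded support, so Fubini's theorem gives

$$\mathbb E[u_ih(z)]=\frac\varepsilon2\,\mathbb E\big[(1-u_i^2)\,h(z)\,\Lambda\big].$$

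The right side is at most $\frac\varepsilon2\sqrt{\mathbb E\Lambda^2}$ in absolute value. Each $v_t$ is independent of $(u,v_0,\dots,v_{t-1})$, which determines $d_t$. The terms of $\Lambda$ are therefore orthogonal, and $\mathbb E\Lambda^2=\pi^2\,\mathbb EN_i$. ∎

*Proof of Theorem 9.* **The losses.** Put

$$\alpha:=\min\big\{1/n,\ \max\{T^{-1/2},(\lambda/T)^{1/3}\}\big\},\qquad\varepsilon:=\alpha/18.$$

For $t\ge1$, let $\rho(t)$ be $t$ with its lowest binary $1$ changed to $0$. Define

$$w_0:=v_0,\qquad w_t:=w_{\rho(t)}+v_t,\qquad f_t(S):=\frac{w_t+\varepsilon u(S)}H.$$

Each $t<T$ has at most $H-2$ binary ones, so $|w_t|\le H-1$. Since $\varepsilon n\le1$, the losses always lie in $[-1,1]$.

**The observations.** Let $x_t:=\chi_{S_t}$, and let $C_i$ be the number of switches of coordinate $i$. Put $z_0:=Hf_0(S_0)$ and $d_0:=x_0$. For $t\ge1$, put

$$z_t:=H\big(f_t(S_t)-f_{\rho(t)}(S_{\rho(t)})\big),\qquad d_t:=x_t-x_{\rho(t)}.$$

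Then $z_t=v_t+\varepsilon\langle u,d_t\rangle$. The values $z_0,\dots,z_{t-1}$ determine the losses observed before round $t$, and hence determine $x_t$ and $d_t$. So Lemma 10 applies with $h(z)=x_{t,i}$.

If $t\ge1$ and $d_{t,i}\ne0$, then coordinate $i$ switches at some round in $(\rho(t),t]$. The intervals of this form with length $2^j$ are disjoint, because they start at distinct multiples of $2^{j+1}$. Fewer than $H$ lengths occur, so

$$N_i\le\min\{T,\;1+HC_i\}.\tag{3}$$

**The regret.** The walk cancels against the comparator, leaving $\mathcal R_T(\lambda)=\sum_iR_i$ with

$$R_i:=\frac\varepsilon H\sum_t\big(u_ix_{t,i}+u_i^-\big)+\lambda C_i.$$

We claim that $\mathbb ER_i\ge\varepsilon T/(8H)$. Each term $u_ix_{t,i}+u_i^-$ is nonnegative, so we may assume $\lambda\,\mathbb EC_i<\varepsilon T/(8H)$. Then $\mathbb EN_i\le2\alpha^{-2}$, by (3) and the following two cases.

- If $\alpha\le T^{-1/2}$, then $N_i\le T\le\alpha^{-2}$.
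- Otherwise $\alpha^3\le\lambda/T$, so $\mathbb EN_i\le1+\varepsilon T/(8\lambda)\le1+\alpha^{-2}\le2\alpha^{-2}$.

Lemma 10 now gives $|\mathbb E[u_ix_{t,i}]|\le\pi\sqrt2/36<1/8$ for every $t$. Since $\mathbb Eu_i^-=1/4$, the claim follows. Summing over $i$,

$$\mathbb E[\mathcal R_T(\lambda)]\ge\frac{n\alpha T}{144H}=\frac1{144H}\min\big\{T,\max\{n\sqrt T,\;n\lambda^{1/3}T^{2/3}\}\big\}.\qquad∎$$
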